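\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ECP}{\mathcal{ECP}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\KK}{\mathcal{K}}
\DeclareMathOperator{\lin}{lin}

\title{Lower bounds for linear descriptions of the\\ Equitable Coloring Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We examine how far the known facets of the Equitable Coloring Polytope are from a complete
description. For every graph with $n$ vertices and $d=n-\chi_{eq}\geq 6000$, we prove that the
polytope has $2^{\Omega(nd)}$ facets, that every integral description in the original variables
needs coefficients of size $2^{\Omega(nd)}$, and that the relaxation with the known cuts has
Chv\'atal rank $\Omega(nd/\log n)$. A clique together with isolated vertices shows that the order
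of the exponent is optimal for the coefficients, and also for the number of facets when
$d=\Omega(n)$. For these graphs we also find a threshold. If at most $\chi_{eq}+1$ colors are
allowed, coefficients $0,\pm1,\pm2$ on the assignment variables suffice. If $\chi_{eq}+2$ colors
are allowed and $n\geq 12(\chi_{eq}+2)^2$, the required size is $2^{\Theta(\chi_{eq})}$.
\end{abstract}

\section{Introduction and preliminary results}

The \emph{Equitable Coloring Problem} (ECP), which goes back to Meyer \cite{MEYER}, asks for a
coloring of a graph with as few colors as possible and with classes of almost equal size.

Let $G=(V,E)$ have $n$ vertices and write $[k]=\{1,\ldots,k\}$. For $k\leq n$, a \emph{$k$-eqcol}
of $G$ is an ordered partition of $V$ into stable sets $C_1,\ldots,C_k$, each of size
$\lfloor n/k\rfloor$ or $\lceil n/k\rceil$. The least $k$ for which one exists is the
\emph{equitable chromatic number} $\chi_{eq}(G)$. Throughout the paper,
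\[ d=n-\chi_{eq}(G). \]
Pairing vertices inside the classes of an optimal coloring shows that the complement of $G$ has a
matching of size $\sum_j\lfloor |C_j|/2\rfloor\geq d/2$. This is the only property of $G$ that our
main lower bound uses. We denote by $G_{n,\omega}$ the graph formed by a clique $Q$ of size
$\omega\geq2$ and $n-\omega$ isolated vertices. It has a $k$-eqcol exactly when
$\omega\leq k\leq n$.

M\'endez-D\'iaz, Nasini and Sever\'in \cite{MNS,MNS2} adapted the coloring model of \cite{MZ} to
ECP, found several families of facets of the resulting polytope $\ECP$, and used them as cuts.
These families have $2^{O(n)}$ members, and their coefficients on the assignment variables are at
most $n$ in absolute value. One might hope to complete the list, at least for some simple class of
graphs. We show that exponential coefficients are needed for \emph{every} graph with $d\geq6000$,
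and we determine the order of the exponent in the most favorable case. In particular, the polytope
of a graph with a single edge has $2^{\Theta(n^2)}$ facets and needs coefficients of size
$2^{\Theta(n^2)}$, although one can optimize over it by solving fewer than $n$ minimum cost flow
problems.

We know of no earlier lower bound on the coefficients of $\ECP$. Large coefficients are known for
specially constructed 0/1 polytopes by the work of Alon and V\~u \cite{AV} (see \cite{ZIEGLER}),
and every 0/1 polytope occurs as a face of a traveling salesman polytope \cite{BS}. In our setting
the graph is given, so its edges cannot be used to encode anything. We use instead the fact that
$\ECP$ joins one polytope for each number of colors; it is a Cayley embedding, as studied in
\cite{VIELMA}. The closest result we know is the theorem of De Loera and Onn \cite{DLO} that
three-way transportation polytopes with three layers represent all rational polytopes. There the
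margins of the layers are chosen freely. Here they are dictated by $n$ and $k$, and most of the work
goes into overcoming this restriction.

\section{The polytope $\ECP$}

Following \cite{MNS}, a $k$-eqcol is represented by $(x,w)\in\{0,1\}^{n^2+n}$, where $x_{vj}=1$
if and only if $v\in C_j$, and $w_j=1$ if and only if $j\leq k$. The convex hull of these vectors,
over all $k$, is $\ECP(G)$. We set $w_{n+1}=0$ and
\[ \lambda_k=w_k-w_{k+1}, \]
so that $\lambda_k$ indicates that exactly $k$ colors are used. For $\chi_{eq}(G)\leq U\leq n$,
the face $w_{U+1}=0$ is denoted by $\ECP^U(G)$. It is the polytope that remains when the colors
above a known upper bound $U$ are discarded.

Let $P$ be one of these polytopes. We write $f(P)$ for its number of facets. We write $\kappa(P)$
for the least $M$ such that $P$ is the solution set of finitely many inequalities
$\pi x+\rho w\leq\pi_0$ with $\pi$ integral and $\|\pi\|_\infty\leq M$. No condition is imposed on
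$\rho$ and $\pi_0$.

Since $P$ is not full-dimensional, a facet has many defining inequalities, and we need a quantity
on which they agree. A \emph{square} is a matrix
\[ \Sigma(u,v;i,j)=e_{ui}-e_{uj}-e_{vi}+e_{vj},\qquad u\neq v,\quad i\neq j, \]
where the $e_{vj}$ are unit matrices. Products such as $\pi\Sigma$ are inner products. Given
squares $\Sigma$ and $\Sigma'$, a facet \emph{has ratio $N$} if every inequality
$\pi x+\rho w\leq\pi_0$ that defines it satisfies $\pi\Sigma\neq0$ and $\pi\Sigma'=N\,\pi\Sigma$.
For an integer $L\geq1$, we call $P$ \emph{$L$-universal} if, for some fixed $\Sigma$ and $\Sigma'$,
it has a facet of ratio $N$ for every integer $0\leq N<2^L$. These facets are distinct, and an
integral $\pi$ of ratio $N$ satisfies $4\|\pi\|_\infty\geq N$. Hence an $L$-universal polytope has
\begin{equation}\label{EUNIV}
f(P)\geq 2^L\qquad\text{and}\qquad\kappa(P)\geq 2^{L-3}.
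\end{equation}

Our main results are the following.

\begin{theorem}\label{TALL}
If $G$ is any graph with $d\geq6000$, then $\ECP(G)$ is $\lceil nd/10^5\rceil$-universal.
\end{theorem}

\begin{theorem}\label{TUPPER}
If $G=G_{n,\omega}$, so that $d=n-\omega$, then $\kappa(\ECP(G))\leq2^{12n(d+1)}$ and
$f(\ECP(G))\leq2^{36n^2}$.
\end{theorem}

Thus, for $6000\leq d\leq n-2$, the minimum of $\log\kappa(\ECP(G))$ over all graphs with
parameters $n$ and $d$ is $\Theta(nd)$. The proof of Theorem~\ref{TALL} uses colorings with many
colors. The next result shows that discarding them does not remove the difficulty.

\begin{theorem}\label{TFEW}
Let $G=G_{n,\omega}$ with $n>\omega$.
\begin{itemize}
\item[(i)] $\kappa(\ECP^{\omega+1}(G))\leq2$.
\item[(ii)] If $\omega\geq8$ and $n\geq12(\omega+2)^2$, then $\ECP^{\omega+2}(G)$ is
$(\lfloor\omega/4\rfloor-1)$-universal, and
\[ 2^{\lfloor\omega/4\rfloor-4}\leq\kappa(\ECP^{\omega+2}(G))\leq2^{54(\omega+2)}. \]
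\end{itemize}
\end{theorem}

Both lower bounds rest on two lemmas. The first lets us construct a face instead of a facet. For a
nonempty face $F$, let $\lin F$ be the span of the differences of its points, and let
$W(F)=\{z:(z,0)\in\lin F\}$.

\begin{lemma}\label{LFACET}
Let $F$ be a nonempty face of $P$. If $\Sigma\in W(P)\setminus W(F)$ and
$\Sigma'-N\Sigma\in W(F)$, then $P$ has a facet of ratio $N$.
\end{lemma}

\begin{proof}
The face $F$ is proper, so $\lin F$ is the intersection of the spaces $\lin F'$ over the facets
$F'\supseteq F$. Choose such a facet with $(\Sigma,0)\notin\lin F'$. If $\pi x+\rho w\leq\pi_0$
defines $F'$, then $\lin F'=\lin P\cap(\pi,\rho)^\perp$. Therefore $\pi\Sigma\neq0$ and
$\pi(\Sigma'-N\Sigma)=0$.
\end{proof}

The second lemma performs binary arithmetic with squares, by the classical construction of a sum
from three families of parallel lines. A \emph{tile} of a matrix is a set of entries $R\times B$,
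where $R=(r_0,r_1,r_2)$ is a triple of distinct rows and $B=(j_1,\ldots,j_4)$ is a \emph{block} of
four distinct columns. A \emph{chain} is a sequence of pairwise disjoint tiles in which consecutive
tiles have the same triple (a \emph{horizontal step}) or the same block (a \emph{vertical step}).

\begin{lemma}\label{LCHAIN}
Consider a chain with $L$ horizontal steps. Let $\Sigma=\Sigma(r_1,r_0;j_1,j_2)$ in its first tile
and $\Sigma'=\Sigma(r_1,r_0;j_4,j_1)$ in its last tile. For every integer $0\leq N<2^L$ there is a
family $\LL$ of squares such that
\begin{itemize}
\item[(a)] every matrix $b$ orthogonal to $\LL$ satisfies $b\Sigma'=N\,b\Sigma$;
\item[(b)] some matrix $b$ orthogonal to $\LL$ satisfies $b\Sigma=1$.
\end{itemize}
The family consists of one square in the first tile, seven for each horizontal step and four for
each vertical step. The squares of a step are supported on its two tiles.
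\end{lemma}

\begin{proof}
For a matrix $b$ and a tile, put
\[ X_i=b_{r_1j_i}-b_{r_0j_i},\quad Y_i=b_{r_2j_i}-b_{r_1j_i},\quad Z_i=X_i+Y_i,\quad
\mu=X_1-X_2,\quad\eta=X_4-X_1. \]
Then $b\Sigma$ is the value of $\mu$ on the first tile, and $b\Sigma'$ is the value of $\eta$ on the
last. We list equations, each of which says that $b$ is orthogonal to one square. On the first tile
we impose $\eta=0$. In a step, primes refer to the second tile.

Assign the $L$ binary digits of $N$ to the horizontal steps, most significant first. For a step with
digit $\varepsilon$, put $a=1+\varepsilon$ and impose
\begin{equation}\label{ESEVEN}
X_1'=X_1,\quad X_2'=X_2,\quad X_3'=X_4,\quad Z_a'=Z_4,\quad Y_3'=Y_a',\quad Z_4'=Z_3',\quad
Y_4'=Y_4.
\end{equation}
These give $X_4'=Z_3'-Y_4=X_4+Y_a'-Y_4=2X_4-X_a$. As $X_a=X_1-\varepsilon\mu$, we obtain
$\mu'=\mu$ and $\eta'=2\eta+\varepsilon\mu$. For a vertical step we impose
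\[ b_{r_s'j_i}-b_{r_s'j_1}=b_{r_sj_i}-b_{r_sj_1},\qquad s\in\{0,1\},\ i\in\{2,4\}, \]
which gives $\mu'=\mu$ and $\eta'=\eta$. This proves (a).

For (b), fill the first tile so that $\mu=1$ and $\eta=0$, and fill the other tiles in order. In a
horizontal step, (\ref{ESEVEN}) can be solved successively for $X_1'$, $X_2'$, $X_3'$, $Y_a'$,
$Y_3'$ and the pair $(X_4',Y_4')$. In a vertical step, copy the previous tile. No conflict arises
because the tiles are disjoint.
\end{proof}

\section{Facets of $\ECP$ for arbitrary graphs}

We shall build a face $F$ such that $W(F)$ is spanned by the family $\LL$ of a long chain. The face
contains $k_t$-eqcols for several values $k_1<\cdots<k_T\leq n$, and we think of $t$ as time.

Suppose that each vertex and each color in $[k_T]$ has a \emph{height} $h_t(\cdot)$ at every time
$t\in[T]$. A pair $(v,j)$ \emph{meets at time $t$} if
\[ h_s(j)\geq h_s(v)\ \text{ for all } s\leq t,\qquad h_s(j)\leq h_s(v)\ \text{ for all } s\geq t. \]
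In particular, $v$ and $j$ then have the same height at time $t$.

\begin{lemma}\label{LHEIGHT}
Let $D\subseteq[k_1]$ be a set of colors whose height is always $0$, and let $H$ be a set of pairs,
each of which meets at some time. There is a face of $\ECP(G)$ whose vertices are exactly the
$k_t$-eqcols, for $t\in[T]$, such that
\begin{itemize}
\item $|C_j|=1$ for all $j\in[k_t]\setminus D$, and
\item every pair $(v,j)$ with $v\in C_j$ belongs to $H$ and meets at time $t$.
\end{itemize}
\end{lemma}

\begin{proof}
The inequalities $x_{vj}\geq0$, $\lambda_k\geq0$ and $\sum_vx_{vj}\geq w_j$ are valid. Let $F_0$ be
the face on which they are tight for $(v,j)\notin H$, for $k\notin\{k_1,\ldots,k_T\}$ and for
$j\notin D$, respectively.

Put $a_t(z)=\sum_{s<t}(h_s(z)+h_{s+1}(z))$ and $\psi_t(v,j)=a_t(j)-a_t(v)$. Suppose that $(v,j)$
meets at $t_0$, and let $g_s=h_s(j)-h_s(v)$. Since $\psi_{s+1}-\psi_s=g_s+g_{s+1}$, we have
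$\psi_t(v,j)\leq\psi_{t_0}(v,j)$ for all $t$. Equality holds if and only if $g$ vanishes from $t_0$
to $t$ inclusive, that is, if and only if the pair also meets at $t$.

Let $\gamma_{vj}=\max_t\psi_t(v,j)$ on $H$, and $\gamma_{vj}=0$ elsewhere. Since $a_t$ vanishes on
$D$, every $k_t$-eqcol in $F_0$ satisfies
\[ \gamma x\ \geq\ \sum_{(v,j)\in H}\psi_t(v,j)\,x_{vj}
 =\sum_{j\in[k_t]\setminus D}a_t(j)-\sum_{v\in V}a_t(v)=:\beta_t, \]
with equality exactly when all its pairs meet at $t$. So
$\gamma x\geq\sum_t\beta_t\lambda_{k_t}$ is valid for $F_0$ and defines the required face.
\end{proof}

In the construction, blocks of colors slide past stationary triples of vertices. At each time, each
small group of vertices and colors realizes at most one square. Faster auxiliary vertices and colors
occupy whatever the square does not use.

\begin{proof}[Proof of Theorem~\ref{TALL}]
Let $m=\lfloor n/22\rfloor$, $\ell=\lfloor d/1500\rfloor\geq4$ and $T=11\ell$. Time $t\in[T]$
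belongs to \emph{phase} $\tau(t)=\lceil t/11\rceil$.

\medskip\noindent\emph{Step 1: vertices and colors.}
We create the following items, each with a \emph{position} $p_t$ at time $t$.
\begin{center}
\begin{tabular}{l|l|l}
type & items & position\\ \hline
main vertices & a triple $R_I$ for each $1\leq I\leq m$ & $I$\\
main colors & a block $B_J$ for each $2\leq J\leq2m+\ell$ & $\lceil(J-\tau(t))/2\rceil$\\
auxiliary vertices & eight for each $1-3T\leq K\leq m-3$ & $K+3t$\\
auxiliary colors & three for each $4\leq K\leq m+3T$ & $K-3t$
\end{tabular}
\end{center}
At every time, each position $I\in[m]$ holds three main and eight auxiliary vertices, and eight main
and three auxiliary colors. In phase $\tau$, its main colors form $B_{2I+\tau-1}\cup B_{2I+\tau}$.

We then add \emph{boundary} items, which never move, in this order:
\begin{itemize}
\item for each color $j$ with $p_T(j)\leq0$, a vertex $\hat\jmath$ at position $0$;
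\item for each vertex $v$ with $p_T(v)>m$, a color $\hat v$ at position $m+1$;
\item for each vertex $v$ created so far with $p_1(v)\leq0$, a vertex $v^*$ and a \emph{home} color
for $v$ and $v^*$, both at position $0$.
\end{itemize}
Let $D$ be the set of home colors. There are $9(T-1)+4(\ell-1)$ vertices $\hat\jmath$, and
$24(T-1)$ auxiliary vertices with $p_1\leq0$. Hence $|D|\leq367\ell\leq d/4$. The total number of
vertices created is $11m+2|D|\leq n$. Using a matching in the complement of $G$, identify them with
vertices of $G$ so that $vv^*\notin E$ for all $v$. Give each remaining vertex of $G$ a
\emph{private} color, and regard both as boundary items at position $0$.

A color is \emph{open} at time $t$ if its position is at most $m$, or if it is $\hat v$ with
$p_t(v)>m$. The sets of open colors increase strictly with $t$, and all colors are open at time $T$.
Number the colors so that those open at time $t$ form $[k_t]$. Step 4 gives a coloring that uses all
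of them, so $k_T\leq n$.

\medskip\noindent\emph{Step 2: heights.}
Let $h_t(z)=\varphi_t(p_t(z))$, where $\varphi_t(i)=0$ for $i\leq0$, $\varphi_t(i)=m+1$ for $i>m$,
and, for $i\in[m]$,
\[ \varphi_t(i)=\begin{cases}
i-1&\text{if $\tau(t)=1$ and $i\geq3$ is odd, or if $\tau(t)=\ell$ and $i$ is even,}\\
i&\text{otherwise.}\end{cases} \]
Each $\varphi_t$ is nondecreasing. The items that share a height in $[m]$ at time $t$ form a
\emph{cell}. A cell covers one position or two consecutive positions, and contains no boundary item.

\medskip\noindent\emph{Step 3: squares.}
Write $\langle I,J\rangle$ for the tile $R_I\times B_J$. For $I=1,\ldots,m$, concatenate the
sequences
\begin{align*}
&\langle I,2I\rangle,\ \langle I,2I+1\rangle,\ \ldots,\ \langle I,2I+\ell\rangle
 &&\text{if $I$ is odd},\\
&\langle I,2I+\ell-2\rangle,\ \langle I,2I+\ell-3\rangle,\ \ldots,\ \langle I,2I+2\rangle
 &&\text{if $I$ is even}.
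\end{align*}
This is a chain, with a vertical step from each $I<m$ to $I+1$. Since
$\ell-2\geq\frac25(\ell+1)$, its number $L$ of horizontal steps satisfies
\[ L\geq m(\ell-2)\geq\frac n{23}\cdot\frac d{3750}\geq\frac{nd}{10^5}. \]
Fix $0\leq N<2^L$ and take $\Sigma$, $\Sigma'$ and $\LL$ from Lemma~\ref{LCHAIN}. Note that $\Sigma$
and $\Sigma'$ do not depend on $N$.

Assign the squares of the step between $\langle I,2I+\tau-1\rangle$ and $\langle I,2I+\tau\rangle$
to phase $\tau$. Assign those of the vertical step from $I$ to $I+1$ to phase $\ell$ if $I$ is odd,
and to phase $1$ if $I$ is even. Assign the initial square to phase $1$. During its phase, the four
items of a square lie in one cell. For even $I$, no horizontal step belongs to phase $1$ or $\ell$.
So a cell receives at most $7+4=11$ squares in a phase. Give these squares distinct times in that
phase.

We claim that each of the four pairs $(v,j)$ of a square meets at the time $t$ of the square. If
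$p_t(v)=p_t(j)$, this holds because $v$ is stationary, $j$ only moves down and every $\varphi_s$ is
nondecreasing. Two other cases come from vertical steps.
\begin{itemize}
\item $I$ is odd, $v\in R_{I+1}$ and $j\in B_{2I+\ell}$. The heights agree throughout phase $\ell$,
and $p_s(j)\geq I+1$ in earlier phases.
\item $I$ is even, $v\in R_I$ and $j\in B_{2I+2}$. The heights agree throughout phase $1$, and
$p_s(j)\leq I$ in later phases.
\end{itemize}
In both cases the pair meets at $t$.

\medskip\noindent\emph{Step 4: fixed pairs.}
We define a set $M_t$ of pairs for each time $t$. In each cell, set aside the two vertices and two
colors of its square at time $t$, if it has one. Match the other main vertices to auxiliary colors
of the cell, and the other main colors to auxiliary vertices of the cell. If a square was set aside,
two auxiliary vertices and two auxiliary colors remain, and we match them to each other. These are
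the \emph{inner} pairs of $M_t$.

An inner pair $(v,j)$ meets at $t$ and at no other time. Indeed, its two positions at time $t$ lie
in $[m]$ and differ by at most one, and it contains an auxiliary item. So for $s>t$ we have
$p_s(j)\leq p_s(v)-2$, $p_s(j)\leq m$ and $p_s(v)\geq1$, which imply $h_s(j)<h_s(v)$.
Symmetrically, $h_s(j)>h_s(v)$ for $s<t$.

The \emph{outer} pairs of $M_t$ are $(\hat\jmath,j)$ for each main or auxiliary color $j$ with
$p_t(j)\leq0$, and $(v,\hat v)$ for each vertex $v$ with $p_t(v)>m$. In addition, every other vertex
of height $0$ is paired with its home or private color. Since vertices never move down and colors
never move up, each outer pair meets at $t$. Each contains a boundary item.

Now add to $M_t$ one of the two diagonals of each square of time $t$. Every vertex receives one open
color. Each open color outside $D$ receives one vertex, and each home color has class $\{v^*\}$ or
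$\{v,v^*\}$. The result is therefore a $k_t$-eqcol of $G$. Let $\mathcal C_t$ be the set of colorings
obtained in this way.

\medskip\noindent\emph{Step 5: the face.}
Let $H$ consist of the pairs of all the sets $M_t$ and all the squares of $\LL$, and let $F$ be the
face given by Lemma~\ref{LHEIGHT}. It contains every $\mathcal C_t$.

Conversely, consider a $k_t$-eqcol on $F$, and call a pair \emph{usable} if it lies in $H$ and meets
at $t$. An auxiliary item in a cell lies in only one usable pair, namely its inner pair in $M_t$. So
all inner pairs of $M_t$ are used. What remains of a cell is empty or is a square, which must be
colored by a diagonal. A main or auxiliary color $j$ of height $0$ lies only in the usable pair
$(\hat\jmath,j)$, so that pair is used. Every remaining vertex outside the cells has only one usable
pair, its outer pair in $M_t$. Hence the coloring belongs to $\mathcal C_t$.

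The differences within $\mathcal C_t$ span the same space as the squares of time $t$. The
$w$-vectors of distinct times are affinely independent, so $W(F)$ is exactly the span of $\LL$. By
Lemma~\ref{LCHAIN}, $\Sigma'-N\Sigma\in W(F)$ and $\Sigma\notin W(F)$. Finally, every square is the
difference of two $n$-eqcols, so $\Sigma\in W(\ECP(G))$. Lemma~\ref{LFACET} gives a facet of ratio
$N$.
\end{proof}

Of the equity constraints, this proof needs only that used colors are nonempty. It therefore also
applies to the coloring polytope of \cite{MZ}, with $d=n-\chi(G)$.

\section{The polytope of a clique with isolated vertices}

In this section $G=G_{n,\omega}$. Let $P_k$ be the convex hull of the $x$-parts of the $k$-eqcols.
It is described by $x\geq0$, $x_{vj}=0$ for $j>k$, and
\begin{equation}\label{EFLOW}
\sum_jx_{vj}=1\quad(v\in V),\qquad
\sum_{v\in Q}x_{vj}\leq1,\quad
\Bigl\lfloor\frac nk\Bigr\rfloor\leq\sum_{v\in V}x_{vj}\leq\Bigl\lceil\frac nk\Bigr\rceil
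\quad(j\leq k).
\end{equation}
To see this, take a network with a root $z$, a node for each vertex, and two nodes $j^Q,j$ for each
color. Send $x_{vj}$ units around the directed cycle $z,v,j^Q,j$ if $v\in Q$, and around $z,v,j$
otherwise. This defines a linear bijection $\Phi$ from matrices to circulations. The constraints
above are integral bounds on the arcs of $\Phi(x)$, so they define an integral polytope.

A point $(x,w)$ lies in $\ECP^U(G)$ if and only if $\lambda$ is a probability vector supported on
$\{\omega,\ldots,U\}$ and
\begin{equation}\label{ESUM}
x\in\sum_{k=\omega}^U\lambda_kP_k.
\end{equation}
We call the conditions on $\lambda$, together with $\sum_jx_{vj}=1$ and $x_{vj}=0$ for $j>U$, the
\emph{basic constraints}.

Let $\KK$ be the cone of nonnegative vectors $(\pi,y)$, with $\pi\in\mathbb R^{V\times[U]}$ and
$y=(a^k_v,\xi^k_j,\sigma^k_j,\theta^k_j)$, that satisfy
\[ \pi_{vj}\leq a^k_v+\mathbf 1_Q(v)\,\xi^k_j+\sigma^k_j-\theta^k_j
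\qquad(v\in V,\ \omega\leq k\leq U,\ j\leq k). \]
By weak duality for (\ref{EFLOW}), each element of $\KK$ gives the valid inequality
\begin{equation}\label{EDUAL}
\pi x\leq\sum_{k=\omega}^U\Bigl(\sum_va^k_v+\sum_{j\leq k}
\bigl(\xi^k_j+\lceil n/k\rceil\sigma^k_j-\lfloor n/k\rfloor\theta^k_j\bigr)\Bigr)\lambda_k.
\end{equation}

\begin{lemma}\label{LCONE}
$\ECP^U(G)$ is described by the basic constraints and the inequalities (\ref{EDUAL}) given by the
extreme rays of $\KK$.
\end{lemma}

\begin{proof}
Under the basic constraints, (\ref{ESUM}) holds if and only if
$\pi x\leq\sum_k\lambda_k\max_{x'\in P_k}\pi x'$ for every $\pi$. By strong duality, this inequality
has the form (\ref{EDUAL}), except that $\pi$ and $a$ may have negative entries. Adding a large
constant $C$ to all entries of $\pi$ and $a$ adds $nC$ to both sides and yields an element of $\KK$.
Extreme rays suffice because $\KK$ is pointed and (\ref{EDUAL}) is linear in $(\pi,y)$.
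\end{proof}

Below, the \emph{norm} of an integral linear form is the sum of the absolute values of its
coefficients. We use the following consequence of Cramer's rule and Hadamard's inequality. If forms
of norm at most $s$ in $q$ unknowns have a one-dimensional common kernel, then this kernel contains
a nonzero integral vector with entries of absolute value at most $s^{q-1}$.

\begin{proof}[Proof of Theorem~\ref{TUPPER}]
Take $U=n$. The vector $y$ has $q\leq4n(d+1)\leq4n^2$ coordinates. Let $(\pi,y)$ span an extreme ray.
Then $y\neq0$, since $y=0$ forces $\pi=0$. Each $\pi_{vj}$ occurs in a tight constraint, as otherwise
it could be perturbed in both directions. This constraint expresses $\pi_{vj}$ as a form in $y$ of
norm at most $4$. After substitution, the tight constraints become forms in $y$ of norm at most $8$
with a one-dimensional kernel. So the ray contains a nonzero integral vector with
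$\|\pi\|_\infty\leq4\cdot8^{q-1}\leq2^{12n(d+1)}$.

To count the rays we use the signature argument that Cizma and Linial \cite{CL} apply to the metric
cone. The cone $\KK$ has $r=n^2+q\leq5n^2$ coordinates and is defined by the nonnegativity of forms
of norm at most $5$. For each extreme ray, add up $r-1$ independent defining forms that vanish on it.
The zero set of this sum in $\KK$ is exactly the ray, so distinct rays give distinct forms of norm at
most $5r$. There are at most $2^r\binom{6r}r\leq2^{35n^2}$ such forms. The basic constraints add at
most $n$ facets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{TFEW}(i)]
Use the network with $\omega+1$ colors, and write $P_\omega=\{x:l\leq\Phi(x)\leq u\}$ and
$P_{\omega+1}=\{x:l'\leq\Phi(x)\leq u'\}$ with finite bounds. Condition (\ref{ESUM}) says that some
circulation $\zeta$ satisfies
\[ \lambda_\omega l\leq\zeta\leq\lambda_\omega u,\qquad
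\Phi(x)-\lambda_{\omega+1}u'\leq\zeta\leq\Phi(x)-\lambda_{\omega+1}l'. \]
Hoffman's theorem \cite[Chapter 11]{SCHRIJVER2} states that a circulation within given bounds exists
if and only if two conditions hold. On each arc, the lower bound is at most the upper bound. For each
node set, the lower bounds on the entering arcs add up to at most the upper bounds on the leaving
arcs.

Here each arc has two lower and two upper bounds. Imposing the conditions for every choice among them
gives finitely many linear inequalities in $(x,w)$. The variable $x_{vj}$ contributes to $\Phi(x)$
only on a directed cycle of length at most four. Such a cycle enters a node set at most twice and
leaves it at most twice. So the coefficient of $x_{vj}$ is always in $\{0,\pm1,\pm2\}$.
\end{proof}

For three values of $k$ we use the equity constraints in an essential way. Opening a new color makes
every old class shrink, and this leaves room to prescribe small changes in all the classes
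independently.

\begin{proof}[Proof of Theorem~\ref{TFEW}(ii)]
Let $L=\lfloor\omega/4\rfloor-1$ and $k_r=\omega+r$ for $r=0,1,2$. In a matrix with rows $0,1,2$ and
columns $[\omega]$, take a chain of $L+1$ tiles with only horizontal steps. Fix $0\leq N<2^L$. Let
$\Sigma$, $\Sigma'$, $\LL$ and $b$ be as in Lemma~\ref{LCHAIN}(b), and put $b_{rj}=0$ for $j>\omega$.

\medskip\noindent\emph{Step 1: special vertices.}
We form a directed multigraph on $[\omega]$ with labeled arcs. Each square
$\Sigma(r,s;i,j)\in\LL$ gives an arc $e=(i,j)$ with label $A_e=\{r,s\}$. Each of $\Sigma$ and
$\Sigma'$ has the form $\Sigma(1,0;i,j)$ and gives two arcs $(i,j)$, with labels $\{1\}$ and $\{0\}$.
By inspection of (\ref{ESEVEN}), each color is incident with at most five arcs.

For each arc $e=(i,j)$, choose two new isolated vertices $v_e,v_e'$ of $G$, and call them
\emph{special}. Each has the \emph{list} $\{i,j\}$ and the \emph{costs} $\gamma_{vi}=b_{ri}-b_{rj}$
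and $\gamma_{vj}=0$, where $r\in A_e$. The choice of $r$ is irrelevant because $b$ is orthogonal to
$\LL$. We say that a vertex \emph{prefers}, at stage $r$, those colors $j\leq k_r$ of its list that
minimize $\gamma_{vj}-b_{rj}$. If $r\in A_e$, then $v_e$ and $v_e'$ prefer both of their colors.

Let $c_r$ give each special vertex a color preferred at stage $r$, with $c_r(v_e)=i$ and
$c_r(v_e')=j$ in case of a tie. It puts $g_r(j)\leq10$ special vertices in color $j$.

Let $\hat\Sigma$ and $\hat\Sigma'$ be obtained from $\Sigma$ and $\Sigma'$ by replacing rows $1$ and
$0$ with the vertices $v_e$ of the corresponding arcs labeled $\{1\}$ and $\{0\}$. We choose these
four vertices independently of $N$.

\medskip\noindent\emph{Step 2: the other vertices.}
For $j\leq k_r$, let $s_r(j)=\lceil(n-j+1)/k_r\rceil$. These are the class sizes of a $k_r$-eqcol in
which the larger classes come first. Put $n_r(j)=s_r(j)-g_r(j)$, which is positive. For $r\leq1$ and
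$j\leq k_r$ we have
\[ s_r(j)-s_{r+1}(j)\geq\frac n{k_rk_{r+1}}-2\geq10, \]
so $n_r(j)\geq n_{r+1}(j)$.

Extend $c_0$ by giving each color $j\leq\omega$ exactly $n_0(j)$ nonspecial vertices, one of them in
$Q$. On nonspecial vertices, obtain $c_{r+1}$ from $c_r$ by moving $n_r(j)-n_{r+1}(j)$ isolated
vertices from each color $j\leq k_r$ to the new color $k_{r+1}$. Then each $c_r$ is a $k_r$-eqcol
with class sizes $s_r$.

Give a nonspecial vertex $v$ the list $\{c_0(v),c_1(v),c_2(v)\}$. Its costs are $0$ on $[\omega]$,
$-M$ on $\omega+1$ and $-2M$ on $\omega+2$, where $M>\|b\|_\infty$. At stage $r$ it prefers only the
largest available color of its list, which is $c_r(v)$. All costs not yet defined are $0$.

\medskip\noindent\emph{Step 3: the face.}
The inequalities
\[ \sum_{i\leq j}\sum_{v\in V}x_{vi}\ \leq\ \sum_{r=0}^2\lambda_{k_r}\sum_{i\leq\min\{j,k_r\}}s_r(i)
\qquad(j\leq\omega+2) \]
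are valid for $\ECP^{\omega+2}(G)$; they are the $S$-color inequalities of \cite{MNS} for $S=[j]$.
Let $F_0$ be the face on which they are all tight and $x_{vj}=0$ outside the lists. A $k_r$-eqcol in
$F_0$ has class sizes $s_r$, so it satisfies
\[ \gamma x=\sum_{v,j}(\gamma_{vj}-b_{rj})x_{vj}+\sum_{j\leq k_r}b_{rj}s_r(j). \]
Let $\beta_r$ be the cost of $c_r$. Then $\gamma x\geq\sum_r\beta_r\lambda_{k_r}$ is valid for $F_0$.
The vertices of the face $F$ that it defines are the $k_r$-eqcols with class sizes $s_r$ in which
every vertex has a preferred color.

We have $\gamma\hat\Sigma=b\Sigma=1$, so $\hat\Sigma\notin W(F)$. On the other hand, $\hat\Sigma$ is
the difference of two $\omega$-eqcols that differ by an exchange of two isolated vertices. Hence
$\hat\Sigma\in W(\ECP^{\omega+2}(G))$.

Suppose that $\pi x+\rho w$ is constant on $F$. For an arc $e=(i,j)$, put
$\delta_e=\pi_{v_ei}-\pi_{v_ej}$. Exchanging $v_e$ and $v_e'$ in $c_r$, with $r\in A_e$, shows that
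$v_e'$ gives the same difference.

Fix $r$ and consider a cycle, ignoring directions, of arcs whose labels contain $r$. In $c_r$, each
of these arcs has one of its two vertices at each end. We can therefore move one vertex along each
arc, around the cycle, and remain on $F$. So the signed sum of the $\delta_e$ around the cycle is
zero. It follows that there are numbers $b'_{rj}$ with $\delta_e=b'_{ri}-b'_{rj}$ whenever $e=(i,j)$
and $r\in A_e$.

An arc labeled $\{r,s\}$ now gives $b'\Sigma(r,s;i,j)=0$, so $b'$ is orthogonal to $\LL$. By
Lemma~\ref{LCHAIN}(a),
\[ \pi\hat\Sigma'=b'\Sigma'=N\,b'\Sigma=N\,\pi\hat\Sigma. \]
As this holds for every such $(\pi,\rho)$, we have $\hat\Sigma'-N\hat\Sigma\in W(F)$.
Lemma~\ref{LFACET} proves $L$-universality, and (\ref{EUNIV}) gives the lower bound on $\kappa$.

\medskip\noindent\emph{Step 4: the upper bound.}
Apply Lemma~\ref{LCONE} with $U=\omega+2$. On an extreme ray, let $y'=(\xi,\sigma,\theta)$, which has
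$q\leq9(\omega+2)$ coordinates. If $y'=0$, the tight constraints only equate variables to each other
or to zero, so the ray contains a nonzero 0/1 vector.

Suppose that $y'\neq0$. For each $v$, form a graph whose nodes are $0$, the three variables $a_v^k$
and the variables $\pi_{vj}$. Its edges are the tight constraints on these variables, where a tight
nonnegativity constraint joins its variable to $0$. The graph is connected, since otherwise a
component avoiding $0$ could be shifted in both directions. Every edge touches one of the four nodes
$0,a_v^k$, so a path has at most eight edges. Along an edge, the value changes by a form in $y'$ of
norm at most $3$.

Thus each $\pi_{vj}$ and each $a_v^k$ is a form in $y'$ of norm at most $24$. After substitution, the
tight constraints have norm at most $51$. So the ray contains a nonzero integral vector with
$\|\pi\|_\infty\leq24\cdot51^{q-1}\leq2^{54(\omega+2)}$.
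\end{proof}

\section{Limits on the performance of valid inequalities}

The \emph{Chv\'atal closure} of a rational polyhedron is obtained by adding
$cz\leq\lfloor c_0\rfloor$ for every valid inequality $cz\leq c_0$ with $c$ integral. The
\emph{Chv\'atal rank} is the number of closures needed to reach the integer hull. We use the standard
fact that one closure increases coefficients by at most a factor of the dimension (see
\cite[Chapter 23]{SCHRIJVER}, and \cite{RS} for a deeper use of large coefficients in rank bounds).

\begin{corollary}
Let $G$ be any graph with $d\geq6000$. Let $Az\leq b$ be an integral system in $z=(x,w)$ whose integer
solutions are the equitable colorings of $G$, and whose coefficients on $x$ have absolute value at
most $M$. Its Chv\'atal rank is at least
\[ \frac{nd/10^5-3-\log_2M}{\log_2(n^2+n)}. \]
In particular, the formulation of \cite{MNS} has rank $\Omega(nd/\log n)$ even after all the valid
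inequalities of \cite{MNS,MNS2} are added.
\end{corollary}

\begin{proof}
By linear programming duality, the closure is given by cuts $uAz\leq\lfloor ub\rfloor$, where $uA$ is
integral and $u\geq0$ has at most $n^2+n$ nonzero entries. Such a cut is the sum of
$\lfloor u\rfloor Az\leq\lfloor u\rfloor b$ and the cut given by $u-\lfloor u\rfloor$. So the closure
has a finite integral description with coefficients on $x$ at most $(n^2+n)M$ in absolute value. If
$t$ closures give $\ECP(G)$, then $(n^2+n)^tM\geq\kappa(\ECP(G))$. Now apply Theorem~\ref{TALL} and
(\ref{EUNIV}). For the last assertion, take $M=n$.
\end{proof}

The table summarizes the bounds. The upper bounds $O(n^2\log n)$ hold for every 0/1 polytope with
$n^2+n$ coordinates \cite{ZIEGLER}.

\begin{center}\small
\begin{tabular}{l|l|c|c}
polytope & range & $\log_2\kappa$ & $\log_2 f$\\ \hline
$\ECP(G)$, any $G$ & $d\geq6000$ & $\Omega(nd)$, $O(n^2\log n)$ & $\Omega(nd)$, $O(n^2\log n)$\\
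$\ECP(G_{n,\omega})$ & $d\geq6000$ & $\Theta(nd)$ & $\Omega(nd)$, $O(n^2)$\\
$\ECP^{\omega+2}(G_{n,\omega})$ & $\omega\geq20$, $n\geq12(\omega+2)^2$ & $\Theta(\omega)$ & $\Omega(\omega)$\\
$\ECP^{\omega+1}(G_{n,\omega})$ & $n>\omega$ & $\leq1$ & $-$\\ \hline
\end{tabular}
\end{center}

These results concern complete descriptions in the variables $(x,w)$. They do not bound the size of
extended formulations or the gap for the single objective $\sum_jw_j$, and they do not cover the
further symmetry-breaking constraints used in the algorithm of \cite{MNS}. The constants have not
been optimized, and they are too large to bear on the 70-vertex experiments reported there. For
$d=o(n)$, we have not determined the order of the least possible value of $\log f$.

\begin{thebibliography}{99}

\bibitem{AV} N. Alon and V. H. V\~u, \emph{Anti-Hadamard matrices, coin weighing, threshold gates,
and indecomposable hypergraphs}, J. Combin. Theory Ser. A \textbf{79} (1997), 133--160.

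\bibitem{BS} L. J. Billera and A. Sarangarajan, \emph{All 0-1 polytopes are traveling salesman
polytopes}, Combinatorica \textbf{16} (1996), 175--188.

\bibitem{CL} D. Cizma and N. Linial, \emph{On the number of path systems}, arXiv:2508.21379.

\bibitem{DLO} J. A. De Loera and S. Onn, \emph{All linear and integer programs are slim 3-way
transportation programs}, SIAM J. Optim. \textbf{17} (2006), 806--821.

\bibitem{MNS} I. M\'endez-D\'iaz, G. Nasini and D. Sever\'in, \emph{Polyhedral results for the
Equitable Coloring Problem}, arXiv:1106.3349.

\bibitem{MNS2} I. M\'endez-D\'iaz, G. Nasini and D. Sever\'in, \emph{A polyhedral approach for the
Equitable Coloring Problem}, Discrete Appl. Math. \textbf{164} (2014), 413--426; arXiv:1106.3348.

\bibitem{MZ} I. M\'endez-D\'iaz and P. Zabala, \emph{A cutting plane algorithm for graph coloring},
Discrete Appl. Math. \textbf{156} (2008), 159--179.

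\bibitem{MEYER} W. Meyer, \emph{Equitable coloring}, Amer. Math. Monthly \textbf{80} (1973),
920--922.

\bibitem{RS} T. Rothvoss and L. Sanit\`a, \emph{0/1 polytopes with quadratic Chv\'atal rank},
arXiv:1204.4753.

\bibitem{SCHRIJVER} A. Schrijver, \emph{Theory of Linear and Integer Programming}, Wiley, 1986.

\bibitem{SCHRIJVER2} A. Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency},
Springer, 2003.

\bibitem{VIELMA} J. P. Vielma, \emph{Embedding formulations and complexity for unions of polyhedra},
arXiv:1506.01417.

\bibitem{ZIEGLER} G. M. Ziegler, \emph{Lectures on 0/1-polytopes}, arXiv:math/9909177.

\end{thebibliography}

\end{document}
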